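# Sharp Step Sizes and Complexity for the Offset Weight in the Resampling-Free Projection Contraction Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resampling-free projection contraction algorithm has an offset weight $\beta\in[0,1]$ that interpolates between the projected gradient and forward-backward-forward methods. For a strongly monotone variational inequality with condition number $\kappa$, these two methods need order $\kappa^2$ and $\kappa$ iterations per digit of accuracy. We determine what happens between them. With a constant prediction step and exact evaluations, the worst-case complexity is $\Theta(\kappa^{6/5})$ for every fixed $\beta\in(0,1)$, and no adaptive correction step improves it. With unit correction steps it is $\Theta(\kappa^2)$, $\Theta(\kappa^{4/3})$ or $\Theta(\kappa^{6/5})$ according as $\beta<1/2$, $\beta=1/2$ or $1/2<\beta<1$, and we find the largest stable step up to absolute constants. The exponent $6/5$ is caused by the constraints. The enlarged steps also give almost sure convergence for cocoercive stochastic problems when the reciprocals of the batch sizes are summable.

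**AMS subject classifications:** 65K15, 49J40, 90C15, 90C60

**Key words:** Projection contraction algorithm, stochastic variational inequality, offset weight, sharp step size, worst-case complexity.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be non-empty, closed and convex, let $\xi$ be a random variable, and put $F(x)=\mathbb E[T(x,\xi)]$. The stochastic variational inequality (SVI) asks for $x^*\in\Omega$ such that

$$\langle x-x^*,F(x^*)\rangle\ge0,\qquad\forall x\in\Omega.\tag{1.1}$$

It covers stochastic convex programs, complementarity problems and games.

The stochastic extra-gradient method [7] solves (1.1) with two projections and two independent batches per iteration. The stochastic version [2] of Tseng's forward-backward-forward (FBF) method [13] saves one projection. Reusing the batch saves samples but introduces a bias; see [14] for the resulting differences in the extra-gradient case. Li, Cai and Han [8] combined both savings with the projection contraction method [6]. Their search direction is

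$$x-z-\beta h\big(\widehat T(x)-\widehat T(z)\big),\qquad z=\Pi\big(x-h\widehat T(x)\big),\tag{1.2}$$

where $\Pi$ is the projection onto $\Omega$, $\widehat T$ is a batch average, and $\beta\in[0,1]$ is the *offset weight*. The weights $0$ and $1$ give the projected gradient and FBF directions. They relate $\beta=1/2$ to the trapezoidal rule, and weights near $1/2$ perform best in their experiments.

Suppose that $F$ is $L$-Lipschitz and $\sigma$-cocoercive, and put $\kappa=1/(\sigma L)$. For a $\mu$-strongly monotone operator we may take $\sigma=\mu/L^2$, so that $\kappa=L/\mu$. The theory in [8] requires $h<4\sigma$ for every weight. With exact evaluations and a unit correction step, (1.2) is also the forward-backward-half forward method of Briceño-Arias and Davis [4] for the splitting $F=(1-\beta)F+\beta F$. Their Theorem 2.3 gives convergence when

$$h<\frac{4\sigma}{1-\beta+\sqrt{(1-\beta)^2+16\beta^2\sigma^2L^2}}.$$

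For fixed $\beta<1$, both conditions force $hL=O(1/\kappa)$, just as for the projected gradient method. They are the best conditions known to us for constrained problems. Without constraints, Li, Han, Wang and Cai [9] allow $hL<\sqrt{2\beta-1}/\beta$ for every $\beta\in(1/2,1]$. Sharp parameter ranges have recently been found for reflected and golden ratio methods [11, 12], but those results do not apply to (1.2).

This suggests a question: *how much of the speed of FBF does a partial offset retain on a constrained problem?* The existing results point to $\kappa^2$ or $\kappa$ as the complexity. The answer lies strictly between them.

For $\kappa\ge2$, put $\theta=2\beta-1$, $\tau=\kappa^{-2/3}$ and

$$S(\beta,\kappa)=\begin{cases}\dfrac1{\kappa\max\{-\theta,\tau\}},&\theta\le\tau,\\[3mm]\min\Big\{1,\Big(\dfrac{\theta}{(1-\beta)^2\kappa}\Big)^{1/5}\Big\},&\theta>\tau,\end{cases}\tag{1.3}$$

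with $S(1,\kappa)=1$. Our contributions are the following.

1. With unit correction steps, the largest stable value of $hL$ is $S(\beta,\kappa)$ up to absolute constants (Theorems 3.1 and 4.1). In particular, steps of order $1/L$ are stable only when $1-\beta=O(\kappa^{-1/2})$.

2. Every fixed $\beta\in(0,1)$ attains complexity $O(\kappa^{6/5})$ with a suitable constant correction step. Problems of dimension at most four give a matching lower bound for all correction rules, even those that know the solution (Theorem 4.2).

3. With these steps the resampling-free algorithm converges almost surely if the batch sizes satisfy $\sum_k1/N_k<\infty$ (Theorem 3.2). This is the condition used with independent batches in [2, 7]. The adaptive algorithm of [8] assumes $\sum_k1/\sqrt{N_k}<\infty$.

Table 1 gives the orders for fixed $\beta$. The rates of the two endpoint methods are classical.

**Table 1:** Sharp orders as $\kappa\to\infty$.

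| | $\beta=0$ | $0<\beta<\frac12$ | $\beta=\frac12$ | $\frac12<\beta<1$ | $\beta=1$ |
|---|---|---|---|---|---|
| Largest stable $hL$, unit correction | $\kappa^{-1}$ | $\kappa^{-1}$ | $\kappa^{-1/3}$ | $\kappa^{-1/5}$ | $1$ |
| Complexity, unit correction | $\kappa^2$ | $\kappa^2$ | $\kappa^{4/3}$ | $\kappa^{6/5}$ | $\kappa$ |
| Complexity, best correction rule | $\kappa^2$ | $\kappa^{6/5}$ | $\kappa^{6/5}$ | $\kappa^{6/5}$ | $\kappa$ |

Section 2 collects standard facts and explains the exponents. Section 3 proves the convergence results. Section 4 gives the matching examples, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Basic notions and properties

An operator $F$ is $\sigma$-cocoercive if $\langle F(x)-F(y),x-y\rangle\ge\sigma\|F(x)-F(y)\|^2$ for all $x,y\in\mathbb R^n$. It is $\mu$-strongly monotone if the same inner product is at least $\mu\|x-y\|^2$.

Let $\mathcal S(L,\kappa)$ be the class of problems (1.1), in any dimension, for which $F$ is $L$-Lipschitz and $(L/\kappa)$-strongly monotone. Such a problem has a unique solution, and its operator is $1/(\kappa L)$-cocoercive. We say that evaluations are *exact* if $T(\cdot,\xi)=F$. We write $I_\Omega$ for the indicator function of $\Omega$.

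**Lemma 2.1** ([1, Chapter 12]). *Let $g$ be proper, closed and convex, and let*

$$\psi(y)=\min_u\Big\{g(u)+\tfrac12\|u-y\|^2\Big\},$$

*with minimizer $\operatorname{prox}_g(y)$. Then $\psi$ is convex and differentiable, and*

$$\nabla\psi(y)=y-\operatorname{prox}_g(y)\in\partial g(\operatorname{prox}_g(y)).$$

*Both $\operatorname{prox}_g$ and $\nabla\psi$ are $1$-cocoercive, and hence $1$-Lipschitz.*

**Lemma 2.2** ([10]). *Let $Y_k,Z_k$ be nonnegative, integrable and adapted to a filtration $\{\mathcal F^k\}$. Suppose that*

$$\mathbb E[Y_{k+1}|\mathcal F^k]\le(1+a_k)Y_k-Z_k+a_k,$$

*where $a_k\ge0$ and $\sum a_k<\infty$. Then almost surely (a.s.) $Y_k$ converges and $\sum Z_k<\infty$.*

### 2.2. Explanation of the exponents from the ODE perspective

This subsection is motivation only. Apply a unit step along (1.2) to the test equation $\dot x=-px$, with $h=1$. The amplification factor is $1-p+\beta p^2$, and for a rotation $p=it$ we have

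$$|1-p+\beta p^2|^2=1-\theta t^2+\beta^2t^4.\tag{2.1}$$

So the scheme adds energy of order $t^2$ when $\beta<1/2$, and of order $t^4$ when $\beta=1/2$. When $\beta>1/2$ and $t$ is small, it removes energy.

A constraint has an effect that this test misses. The corrected point leaves $\Omega$, and its normal displacement feeds back into the next prediction. Lemma 4.1 shows that a slow rotation of frequency $\varepsilon$ along $\Omega$ can then gain energy of about

$$2\beta^2(1-\beta)t^3\varepsilon-\theta\varepsilon^2$$

per step, where $t$ is of order $hL$. For $1/2<\beta<1$, the maximum over $\varepsilon$ has order $t^6$.

Strong monotonicity removes energy of order $t/\kappa$. Balancing this against $t^2$, $t^4$ and $t^6$ gives $t\approx\kappa^{-1}$, $\kappa^{-1/3}$ and $\kappa^{-1/5}$. The main task is to prove that nonlinear operators and arbitrary convex sets behave no worse.

## 3. Projection contraction algorithms with enlarged step sizes

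We study the iteration of [8] with a constant prediction step.

**Algorithm 3.1.** Choose $x^0\in\mathbb R^n$, $\beta\in[0,1]$ and $h>0$. For $k=0,1,\dots$, draw $\xi^k_1,\dots,\xi^k_{N_k}$, put $\widehat T_k=N_k^{-1}\sum_jT(\cdot,\xi_j^k)$, and compute

$$\begin{aligned}\text{prediction:}\quad&z^k=\Pi\big(x^k-h\widehat T_k(x^k)\big),\\\text{correction:}\quad&x^{k+1}=x^k-\rho_k\Big(x^k-z^k-\beta h\big(\widehat T_k(x^k)-\widehat T_k(z^k)\big)\Big).\end{aligned}$$

Throughout, $s=hL$. In this section $\rho_k\equiv\rho$, and we use one of two settings:

$$\begin{aligned}\text{(I)}\quad&\beta\in[0,1],&&\rho=1,&&0<s\le S(\beta,\kappa)/64;\\\text{(II)}\quad&\beta\in(0,1),&&\rho=1/\lceil1/\beta\rceil,&&s=\beta^2\kappa^{-1/5}/64.\end{aligned}$$

The numerical constants have not been optimized.

**Assumption 3.1.**

(i) Problem (1.1) has a solution.

(ii) $F$ is $L$-Lipschitz and $1/(\kappa L)$-cocoercive on $\mathbb R^n$, with $\kappa\ge2$.

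(iii) $T(\cdot,\xi)$ is $\ell(\xi)$-Lipschitz, $\mathbb E[\ell(\xi)^4]<\infty$ and $\mathbb E\|T(0,\xi)\|^4<\infty$.

(iv) All samples are independent copies of $\xi$, and $\sum_k1/N_k<\infty$.

We first analyze one exact step under (i) and (ii), assuming that $s\le1$ and that $\rho=1/m$ for a positive integer $m$. Fix a solution and translate it to $x^*=0$. Define

$$G(x)=h\big(F(x)-F(0)\big),\qquad g(x)=h\langle F(0),x\rangle+I_\Omega(x).$$

Then $G$ is $s$-Lipschitz and $1/(\kappa s)$-cocoercive, and $g\ge0=g(0)$. With $\psi$ as in Lemma 2.1, we have $0\le\psi(y)\le\frac12\|y\|^2$ and $\operatorname{prox}_g(0)=0$.

For a point $x$, write $G=G(x)$ and

$$y=x-G,\qquad z=\operatorname{prox}_g(y)=\Pi(x-hF(x)),\qquad v=\nabla\psi(y),$$

$$r=x-z=G+v,\qquad b=G-G(z),\qquad d=r-\beta b,\qquad x^+=x-\rho d.$$

A superscript $+$ denotes the same quantity evaluated at $x^+$. Put $q=G-G^+$ and $\Delta=r^+-r$. Then

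$$\|b\|\le s\|r\|,\qquad\|d\|\le2\|r\|,\qquad\|q\|\le2\rho s\|r\|,\qquad y^+-y=-\rho r+\rho\beta b+q.\tag{3.1}$$

Monotonicity of $G$ gives

$$\langle r,b\rangle\ge0,\qquad\langle r,q\rangle=\langle d,q\rangle+\beta\langle b,q\rangle\ge-2s^2\|r\|^2.\tag{3.2}$$

The first lemma isolates the effect of the constraint.

**Lemma 3.1.** *We have $\|x^+\|^2=\|x\|^2-2\rho A+P$, where*

$$A:=\langle z,v\rangle+(1-\beta)\langle x,G\rangle+\beta\langle z,G(z)\rangle\ \ge\ A_0:=\frac{\|(1-\beta)G+\beta G(z)\|^2}{\kappa s}$$

*and*

$$\begin{aligned}P&:=-2\rho\langle r,v+\beta G(z)\rangle+\rho^2\|d\|^2\\&=-2\rho(1-\beta)\langle r,v\rangle-\rho(2\beta-\rho)\|r\|^2+2\rho(1-\rho)\beta\langle r,b\rangle+\rho^2\beta^2\|b\|^2.\end{aligned}\tag{3.3}$$

*For a problem in $\mathcal S(L,\kappa)$, we also have $A\ge\frac s\kappa\big(\frac12\|x\|^2-\|r\|^2\big)$.*

*Proof.* Since $d=v+(1-\beta)G+\beta G(z)$ and $x=z+r$, we have $\langle x,d\rangle=A+\langle r,v+\beta G(z)\rangle$. This gives the identity for $\|x^+\|^2$. Substituting $G(z)=r-v-b$ and $d=r-\beta b$ gives (3.3).

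Next, $\langle z,v\rangle\ge g(z)\ge0$. Cocoercivity and convexity of $\|\cdot\|^2$ then yield $A\ge A_0$. In the same way, strong monotonicity yields $A\ge(s/\kappa)\|x-\beta r\|^2$, which implies the last claim. ☐

**Remark 3.1.** If $\Omega=\mathbb R^n$, then $v=0$. For $\rho=1$ we obtain $P\le-(\theta-\beta^2s^2)\|r\|^2$, which is the estimate proved for gradients in [9, Proposition 1]. Thus, without constraints, every fixed $\beta>1/2$ has complexity $O(\kappa)$.

With constraints, the term $\langle r,v\rangle$ in (3.3) has no sign. Bounding it by Young's inequality alone leads to $s=O(1/\kappa)$. We show instead that it telescopes up to a small error. For this we need to control the variation of the residual.

**Lemma 3.2.** *We have $\|\Delta\|\le6\|r\|$ and*

$$\|\Delta\|^2\le2\big(\|r\|^2-\|r^+\|^2\big)+164s^2\|r\|^2.$$

*Proof.* Let $e=v^+-v=\Delta+q$. By Lemma 2.1 and (3.1), $\|e\|\le\|y^+-y\|\le4\|r\|$. Hence $\|\Delta\|\le\|e\|+2s\|r\|\le6\|r\|$.

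Dividing $\|e\|^2\le\langle e,y^+-y\rangle$ by $\rho\le1$ and using (3.1), we get

$$\langle r,e\rangle\le-\|e\|^2+3s\|e\|\|r\|.$$

Together with (3.2), this gives

$$\begin{aligned}\|r^+\|^2-\|r\|^2+\tfrac12\|\Delta\|^2&=2\langle r,e\rangle-2\langle r,q\rangle+\tfrac32\|\Delta\|^2\\&\le-\tfrac12\|e\|^2+12s\|e\|\|r\|+10s^2\|r\|^2\le82s^2\|r\|^2.\end{aligned}$$

This is the second claim. ☐

Define

$$\Phi(x)=\frac12\sum_{j=0}^{m-1}\|G(x-j\rho r)\|^2,\qquad W(x)=\frac12\|G\|^2-\psi(y)+\rho\beta\,\Phi(x).$$

Up to a linear function, the first two terms of $W$ form Fukushima's regularized gap function [5] for $hF$. The term $\Phi$ accounts for the offset. It uses the fact that $m$ correction steps approximately cover the segment from $x$ to $z$.

**Lemma 3.3.** *We have*

$$-\rho\langle r,v\rangle\le W(x)-W(x^+)+29s^2\|r\|^2+\rho s^2\|G\|\|r\|+(1-\rho)s\|G\|\|\Delta\|.$$

*Proof.* Convexity of $\psi$ and (3.1) give

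$$-\rho\langle r,v\rangle\le\psi(y^+)-\psi(y)-\langle v,q\rangle-\rho\beta\langle v,b\rangle.\tag{3.4}$$

Substituting $v=r-G$ and using (3.1) and (3.2), we find

$$\begin{aligned}-\langle v,q\rangle&\le\tfrac12\|G\|^2-\tfrac12\|G^+\|^2+4s^2\|r\|^2,\\-\langle v,b\rangle&\le\tfrac12\|G\|^2-\tfrac12\|G(z)\|^2+\tfrac12s^2\|r\|^2.\end{aligned}\tag{3.5}$$

Let $u_j=x-j\rho r$, so that $u_0=x$ and $u_m=z$. For $0\le j<m$ we have $u_j^+-u_{j+1}=\rho\beta b-j\rho\Delta$. Therefore

$$\|u_j^+-u_{j+1}\|\le\omega:=\rho s\|r\|+(1-\rho)\|\Delta\|\le6\|r\|.$$

Since $\|G(u_{j+1})\|\le\|G\|+s\|r\|$, it follows that

$$\tfrac12\|G(u_j^+)\|^2\le\tfrac12\|G(u_{j+1})\|^2+s\omega\|G\|+24s^2\|r\|^2.$$

Summing over $j$ gives

$$\tfrac12\|G\|^2-\tfrac12\|G(z)\|^2\le\Phi(x)-\Phi(x^+)+m\big(s\omega\|G\|+24s^2\|r\|^2\big).\tag{3.6}$$

The lemma follows from (3.4)–(3.6) and $\rho\beta m\le1$. ☐

We now combine these estimates into a Lyapunov inequality.

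**Proposition 3.1.** *Let $\rho=1/m$. Write $1-\beta=\lambda+w$ with $0\le\lambda<1$ and $w\ge0$, and put $a=\rho(2\beta-\rho+3w/2)$. Suppose that*

$$8(1-\rho)s+240s^2\le a,\qquad\kappa s\Big(4w+\frac{1400\lambda^2s^4}a\Big)\le\rho.\tag{3.7}$$

*With $\gamma=a/700$, define*

$$U(x)=2\lambda W(x)+2(1-\rho)\gamma s^{-2}\|r\|^2,\qquad V(x)=\|x\|^2+U(x).$$

*Then*

$$P+U(x^+)-U(x)\le\rho A_0-\frac a4\|r\|^2\tag{3.8}$$

*and*

$$(1-\lambda)\|x\|^2\le V(x)\le2\|x\|^2+(1-\rho)as^{-2}\|r\|^2.\tag{3.9}$$

*Proof.* We have $a\le\rho(2-\rho)\le1$. So (3.7) implies $s\le1/15$, and the preceding lemmas apply.

Split the first term in the expanded form (3.3) according to $1-\beta=\lambda+w$. For the part with weight $w$, use

$$-2\langle r,v\rangle=-2\|r\|^2+2\langle r,G\rangle\le-\tfrac32\|r\|^2+2\|G\|^2.$$

For the part with weight $\lambda$, use

$$2\lambda s^2\|G\|\|r\|\le\gamma\|r\|^2+\frac{\lambda^2s^4}\gamma\|G\|^2,\qquad2\lambda s\|G\|\|\Delta\|\le\frac\gamma{s^2}\|\Delta\|^2+\frac{\lambda^2s^4}\gamma\|G\|^2.$$

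Lemmas 3.2 and 3.3 then give

$$-2\rho\lambda\langle r,v\rangle\le U(x)-U(x^+)+(58s^2+164\gamma)\|r\|^2+\frac{\lambda^2s^4}\gamma\|G\|^2.$$

Put $B=2w+700\lambda^2s^4/a$. By (3.3) and the first condition in (3.7),

$$\begin{aligned}P+U(x^+)-U(x)&\le-\big(a-2(1-\rho)s-59s^2-164\gamma\big)\|r\|^2+B\|G\|^2\\&\le-\frac a2\|r\|^2+B\|G\|^2.\end{aligned}$$

Since $\kappa sA_0=\|G-\beta b\|^2$, we have $\|G\|^2\le2\kappa sA_0+2s^2\|r\|^2$. Also, (3.7) gives $2\kappa sB\le\rho$, $B\le5$ and $2Bs^2\le a/4$. This proves (3.8).

Monotonicity gives $2\psi(y)\le\|x-G\|^2\le\|x\|^2+\|G\|^2$, so $2W\ge-\|x\|^2$. On the other hand, $\|z\|\le\|y\|\le2\|x\|$, so $\|u_j\|\le2\|x\|$ for $0\le j\le m$. Hence $2W\le5s^2\|x\|^2\le\|x\|^2$. These two bounds give (3.9). ☐

**Lemma 3.4.** *In both settings, $\lambda$ and $w$ can be chosen so that (3.7) holds and $s/\kappa\le a/8$. One may take $\lambda\le1/2$ in setting (I) and $\lambda=1-\beta$ in setting (II).*

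*Proof.* There are three cases.

(1) *Setting (I) with $\theta>\tau$.* Take $w=0$, so that $a=\theta$ and $\lambda=1-\beta<1/2$. We claim that $S^2\le4\theta$. This is clear if $\theta\ge1/2$. Otherwise $1-\beta>1/4$ and $1/\kappa<\theta^{3/2}$, so $S^5\le16\theta^{5/2}$, and the claim follows. Therefore

$$240s^2\le\theta,\qquad\frac{1400\kappa\lambda^2s^5}\theta\le\frac{1400}{64^5}<1,\qquad\frac s\kappa\le\frac\theta{64}.$$

(2) *Setting (I) with $\theta\le\tau$.* Put $\bar\theta=\max\{-\theta,\tau\}$ and $w=\frac34\max\{-\theta,0\}+\frac\tau8$. Since $\tau<0.64$, the number $\lambda=\frac12(1-\theta)-w$ lies in $[0,1/2]$. Moreover,

$$w\le\bar\theta,\qquad a=\theta+\tfrac32w\ge\frac{\bar\theta}8,\qquad s^2\le\frac{\bar\theta}{4096},\qquad\kappa s\le\frac1{64\bar\theta}.$$

Thus $240s^2\le a$, and the left side of the second condition in (3.7) is at most $5/64$. Also $s/\kappa\le\bar\theta/64\le a/8$.

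(3) *Setting (II).* Take $w=0$. Since $\beta/2\le\rho\le\beta$, we have $a\ge\beta^2/2$. Then

$$8s+240s^2\le\frac{\beta^2}4,\qquad\frac{1400\kappa s^5}a\le\frac{2800\beta^8}{64^5}\le\rho,\qquad\frac s\kappa\le\frac{\beta^2}{128}\le\frac a8.$$

This completes the proof. ☐

**Theorem 3.1.** *Let the problem belong to $\mathcal S(L,\kappa)$ with $\kappa\ge2$, and let evaluations be exact. In setting (I),*

$$\|x^k-x^*\|^2\le4\Big(1-\frac s{4\kappa}\Big)^k\|x^0-x^*\|^2.$$

*In setting (II), there are $c_\beta,C_\beta>0$, depending only on $\beta$, such that*

$$\|x^k-x^*\|^2\le C_\beta\,\kappa^{2/5}\big(1-c_\beta\kappa^{-6/5}\big)^k\|x^0-x^*\|^2.$$

*Proof.* By Lemma 3.1, (3.8) and $s/\kappa\le a/8$,

$$V(x^+)\le V(x)-\rho A-\frac a4\|r\|^2\le V(x)-\frac{\rho s}{2\kappa}\|x\|^2-\frac a8\|r\|^2.$$

In setting (I), (3.9) gives $\frac12\|x\|^2\le V\le2\|x\|^2$, and the first claim follows.

In setting (II), (3.9) gives

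$$V(x^+)\le\Big(1-\min\Big\{\frac{\rho s}{4\kappa},\frac{s^2}8\Big\}\Big)V(x).$$

Since $\|r\|\le3\|x\|$, it also gives $\beta\|x\|^2\le V\le(2+9s^{-2})\|x\|^2$. Substituting the value of $s$ proves the second claim. ☐

We turn to sampled evaluations. The projection can create a bias of order $N_k^{-1/2}$ in $z^k$. To avoid paying for it, we apply the inequality $A\ge A_0$ at the sampled prediction point. The remaining bias is handled by the leave-one-out argument familiar from algorithmic stability [3].

**Theorem 3.2.** *Suppose that Assumption 3.1 holds. In setting (I) or (II), the sequence $\{x^k\}$ converges a.s. to a solution of (1.1).*

*Proof.* Let $\mathcal F^k$ be generated by the samples drawn before iteration $k$, and condition on it. Write $x=x^k$ and $N=N_k$, and keep the notation above for the exact step from $x$. The positive constants $c,C$ below do not depend on $k$ or $x$. Put

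$$\hat z=z^k,\qquad\epsilon_1=\widehat T_k(x)-F(x),\qquad\epsilon_2=\widehat T_k(\hat z)-F(\hat z),$$

$$\zeta=h\big((1-\beta)\epsilon_1+\beta\epsilon_2\big),\qquad\eta=\|\epsilon_1\|+\|\epsilon_2\|,\qquad R=\|r\|+\|G\|.$$

*Step 1: the perturbed inequality.* We have $\hat z=\operatorname{prox}_g(y-h\epsilon_1)$. Let $\hat v=\nabla\psi(y-h\epsilon_1)$ and $\hat r=x-\hat z$. Then $x^{k+1}=x-\rho\hat d$, where

$$\hat d=\hat v+(1-\beta)G+\beta G(\hat z)+\zeta.$$

Since $\langle\hat z,\hat v\rangle\ge0$, the proof of Lemma 3.1 gives

$$\|x^{k+1}\|^2\le\|x\|^2-2\rho\langle x,\zeta\rangle-2\rho\hat A_0+\hat P.$$

Here $\hat A_0$ and $\hat P$ are given by the defining formulas for $A_0$ and $P$, with $\hat z,\hat r,\hat v,\hat d$ in place of $z,r,v,d$.

The vectors $G,r,v,G(z),d$ have norms at most $CR$, and sampling changes each of the last four by at most $C\eta$. Hence

$$|\hat A_0-A_0|+|\hat P-P|\le C\eta(R+\eta).$$

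The function $U$ is a linear combination of $\psi(y)$ and squared norms of Lipschitz maps. At $x^+$ these maps have norms at most $CR$, and so does $\nabla\psi(y^+)=r^+-G^+$. As $\nabla\psi$ is Lipschitz and $\|x^{k+1}-x^+\|\le C\eta$, we get

$$|U(x^{k+1})-U(x^+)|\le C\eta(R+\eta).$$

Finally, $\rho A_0+\frac a4\|r\|^2\ge cR^2$. Thus (3.8) and Young's inequality yield

$$V(x^{k+1})\le V(x)-cR^2+C\eta^2-2\rho\langle x,\zeta\rangle.\tag{3.10}$$

*Step 2: moments and bias.* Let $\epsilon(u,\xi)=T(u,\xi)-F(u)$. For fixed $u$, the average of $N$ independent copies has second moment at most $C(1+\|u\|^2)/N$ and fourth moment at most $C(1+\|u\|^4)/N^2$. With $\hat\ell=N^{-1}\sum_j\ell(\xi_j^k)$, we have

$$\|\epsilon_2\|\le\|\widehat T_k(z)-F(z)\|+h(\hat\ell+L)\|\epsilon_1\|.$$

The point $z$ is $\mathcal F^k$-measurable and $\|z\|\le2\|x\|$. So the Cauchy–Schwarz inequality gives

$$\mathbb E[\eta^2|\mathcal F^k]\le C(1+\|x\|^2)/N.$$

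Clearly $\mathbb E[\epsilon_1|\mathcal F^k]=0$. By symmetry, $\mathbb E[\epsilon_2|\mathcal F^k]=\mathbb E[\epsilon(\hat z,\xi_1^k)|\mathcal F^k]$. The point

$$z'=\operatorname{prox}_g\Big(y-\frac hN\sum_{j\ge2}\epsilon(x,\xi_j^k)\Big)$$

does not depend on $\xi_1^k$, so $\mathbb E[\epsilon(z',\xi_1^k)|\mathcal F^k]=0$. Since $\|\hat z-z'\|\le(h/N)\|\epsilon(x,\xi_1^k)\|$, we obtain

$$\big\|\mathbb E[\epsilon_2|\mathcal F^k]\big\|\le\frac hN\,\mathbb E_\xi\big[(\ell(\xi)+L)\|\epsilon(x,\xi)\|\big]\le\frac{C(1+\|x\|)}N.$$

*Step 3: convergence.* By Step 2, (3.9) and (3.10),

$$\mathbb E[V(x^{k+1})|\mathcal F^k]\le\Big(1+\frac C{N_k}\Big)V(x^k)-cR_k^2+\frac C{N_k}.$$

Lemma 2.2 shows that a.s. $V(x^k)$ converges and $R_k\to0$. Thus $\{x^k\}$ is bounded, and each cluster point has $r=0$ and solves (1.1).

Since $0\le\psi(y)\le\langle v,y\rangle$ and $v=r-G$, we also have $U(x^k)\to0$. Therefore $\|x^k-x^*\|$ converges a.s. This holds simultaneously for a countable dense set of solutions, and hence for all solutions by the triangle inequality. Taking $x^*$ to be a cluster point completes the proof. ☐

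## 4. Worst-case examples

In this section evaluations are exact. The numbers $\rho_k$ may be chosen in any way, which includes the adaptive correction steps of [8].

Identify $\mathbb R^{2j}$ with $\mathbb C^j$. Let $\Omega$ be a complex subspace, and let $hF(x)=Mx$ for a complex matrix $M$. The search direction is then $Dx$, where

$$D=(I-\beta M)(I-\Pi+\Pi M).$$

If $x^0$ is an eigenvector of $D$ with eigenvalue $\delta$, then

$$\|x^k\|=\|x^0\|\prod_{l<k}|1-\rho_l\delta|.\tag{4.1}$$

In all the examples, $x^*=0$ is the unique solution.

### Example 1: A rotation without constraints

Take $\Omega=\mathbb C$ and $M=p\ne0$, so that $\delta=p(1-\beta p)$. The problem belongs to $\mathcal S(L,\kappa)$ if $\operatorname{Re}p\ge s/\kappa$ and $|p|\le s$.

### Example 2: A regularized zero-sum matrix game with equality constraints

For $0\le\nu\le\varepsilon\le t$ and $\varepsilon>0$, take

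$$\Omega=\mathbb C\times\{0\},\qquad M=\nu I+iH,\qquad H=\begin{pmatrix}\varepsilon&t\\t&-t\end{pmatrix}.$$

In real coordinates, this is the game

$$\min_{u\in\mathbb R^2,\ u_2=0}\ \ \max_{u'\in\mathbb R^2,\ u'_2=0}\ \ \frac1h\Big(\frac\nu2\|u\|^2-u^THu'-\frac\nu2\|u'\|^2\Big).$$

Since $\|M\|\le3t$, the problem belongs to $\mathcal S(L,\kappa)$ if $\nu=s/\kappa$ and $3t\le s$.

**Lemma 4.1.** *There are absolute constants $K\ge1$ and $t_0\in(0,1/10]$, with $Kt_0^2\le1/2$, such that the following holds. For $\beta\in(0,1]$ and $t\le t_0\beta^2$, the matrix $D$ of Example 2 has an eigenvalue $\delta$, continuous in $\varepsilon$, that satisfies*

(i) $\operatorname{Re}\delta\le2\nu+2\varepsilon^2-\frac12\beta^2(1-\beta)t^3\varepsilon$;

(ii) $|1-\delta|^2\ge1-3\nu-(\theta+Kt^2)\varepsilon^2+\beta^2(1-\beta)t^3\varepsilon$;

(iii) $\operatorname{Re}\delta>0$ *if* $\varepsilon=\nu$.

*Proof.* Put $p=\nu+i\varepsilon$. Multiplying out, we find

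$$D=\begin{pmatrix}p(1-\beta p)&it(1-\beta-\beta p)\\-i\beta tp&1+i\beta t+\beta t^2-\beta\nu\end{pmatrix}.$$

Hence every solution of

$$\delta=p(1-\beta p)-\frac{\beta t^2p\,(1-\beta-\beta p)}{1+i\beta t+\beta t^2-\beta\nu-\delta}\tag{4.2}$$

is an eigenvalue.

Let $t\le1/10$. On the disc $|\delta|\le3/10$, the denominator in (4.2) has modulus at least $3/5$. The right side then has modulus at most $2\varepsilon$, and its derivative in $\delta$ has modulus at most $1/100$. By the contraction principle, (4.2) has a solution with $|\delta|\le2\varepsilon$ that depends continuously on $\varepsilon$.

The reciprocal of the denominator is $1-i\beta t+O(t^2+\varepsilon)$, where all implied constants are absolute. Thus

$$\delta=p(1-\beta p)-\beta(1-\beta)t^2p(1-i\beta t)+O\big((1-\beta)t^4\varepsilon+t^2\varepsilon^2\big).$$

Taking real and imaginary parts gives

$$\begin{aligned}\operatorname{Re}\delta&=\nu+\beta\varepsilon^2-\beta^2(1-\beta)t^3\varepsilon+O\big(t\nu+t^2\varepsilon^2+(1-\beta)t^4\varepsilon\big),\\\operatorname{Im}\delta&=\varepsilon+O\big((t^2+\nu)\varepsilon\big).\end{aligned}$$

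For $t\le t_0\beta^2$ with $t_0$ small, the first line gives (i) and (iii). Both lines, together with $|1-\delta|^2\ge1-2\operatorname{Re}\delta+(\operatorname{Im}\delta)^2$, give (ii). Finally, decrease $t_0$ so that $Kt_0^2\le1/2$. ☐

We first show that the step size in setting (I) is sharp.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $\beta\in[0,1]$, $\kappa\ge2$, $\rho_k\equiv1$ and $hL\ge C\,S(\beta,\kappa)$. Then some problem in $\mathcal S(L,\kappa)$ with $n\le4$ has a starting point for which*

$$\|x^k-x^*\|\ge\|x^0-x^*\|>0\qquad\text{for all }k.$$

*Proof.* By (4.1), it suffices to find an eigenvalue with $|1-\delta|\ge1$. Put $\nu=s/\kappa$ and take $C\ge12$ large.

(1) *Suppose that $s\ge8$.* Use Example 1. If $\beta s\ge1$, then $p=s$ gives $\delta\le0$. Otherwise $p=s/2$ gives $\delta\ge s/4\ge2$.

(2) *Suppose that $s<8$ and $\theta\le\tau$.* Use Example 1 with $p=\nu+is/2$. Since $|p|\le8$, (2.1) gives

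$$|1-\delta|^2\ge1-\frac{\theta s^2}4+\frac{\beta^2s^4}{16}-K'\nu$$

for an absolute constant $K'$. If $\theta\le-\tau$, then $-\theta s^2/4\ge C\nu/4$. If $|\theta|\le\tau$, then $s\ge C\kappa^{-1/3}$, so $\tau\le s^2/C^2<1/2$ and $\beta\ge1/4$. In this case

$$\frac{\beta^2s^4}{16}-\frac{\theta s^2}4\ge\frac{s^4}{512}\ge\frac{C^3\nu}{512}.$$

Either bound suffices when $C$ is large.

(3) *Suppose that $s<8$ and $\theta>\tau$.* Then $S<1$, so $1/2<\beta<1$ and

$$(1-\beta)^2\kappa s^5\ge C^5\theta,\qquad s\ge C\kappa^{-1/3}.$$

Choose

$$t=\frac{t_0s}{32},\qquad\theta'=\theta+Kt^2,\qquad\varepsilon=\frac{\beta^2(1-\beta)t^3}{2\theta'},\qquad\Gamma=\theta'\varepsilon^2.$$

Then $t\le t_0\beta^2$, $3t\le s$ and $\Gamma\le\varepsilon\le t$. For an absolute constant $c>0$,

$$\Gamma/\nu\ge c(1-\beta)^2\kappa s^5/\theta'.$$

If $\theta\ge Kt^2$, the right side is at least $cC^5/2$. Otherwise $\theta<1/2$, $1-\beta>1/4$ and $\theta'\le s^2$, so it is at least $cC^3/16$.

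For large $C$ we therefore have $\Gamma\ge4\nu$. In particular $\nu\le\varepsilon$, so Example 2 is admissible. Lemma 4.1(ii) gives $|1-\delta|^2\ge1-3\nu+\Gamma>1$. ☐

Next we allow arbitrary correction steps. Put $e_0=2$, $e_1=1$, and $e_\beta=6/5$ for $0<\beta<1$.

**Theorem 4.2.** *For each $\beta\in[0,1]$ there is a constant $C_\beta$ with the following property. For all $\kappa\ge2$ and $h>0$, there are a problem in $\mathcal S(L,\kappa)$ with $n\le4$ and a point $x^0\ne x^*$ such that, for every real sequence $\{\rho_k\}$ and every $k\ge1$,*

$$\|x^k-x^*\|^2\ge\big(\max\{0,1-C_\beta\kappa^{-e_\beta}\}\big)^k\|x^0-x^*\|^2.$$

*Proof.* Let $\rho$ be real. If $\operatorname{Re}\delta=0$, then $|1-\rho\delta|\ge1$. For any $\delta\ne0$, minimizing over $\rho$ gives

$$|1-\rho\delta|^2\ge1-(\operatorname{Re}\delta)^2/|\delta|^2.\tag{4.3}$$

Put $\nu=s/\kappa$. Let $B\ge1$ be a constant, depending only on $\beta$, to be fixed in case (2).

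(1) *Suppose that $\beta s\ge1$.* Use Example 1 with

$$p=\alpha+i\sqrt{\alpha^2-\alpha/\beta},\qquad\alpha=\max\{1/\beta,\nu\}.$$

Either $p=1/\beta\le s$ or $|p|\le\sqrt2\,\nu\le s$, so the example is admissible. Direct calculation gives $\operatorname{Re}\delta=0$.

(2) *Suppose that $0<\beta<1$ and $B\kappa^{-1/5}\le s<1/\beta$.* Use Example 2 with $t=t_0\beta^3s$, so that $t\le t_0\beta^2$ and $3t\le s$. Put

$$\varepsilon_1=\tfrac18\beta^2(1-\beta)t^3\le t.\tag{4.4}$$

Then $\varepsilon_1^2=cs^6\ge cB^5\nu$, where $c>0$ depends only on $\beta$. Fix $B$ so that $cB^5\ge1$. Then $\nu\le\varepsilon_1^2\le\varepsilon_1$.

At $\varepsilon=\varepsilon_1$, Lemma 4.1(i) gives $\operatorname{Re}\delta\le2\nu-2\varepsilon_1^2\le0$. At $\varepsilon=\nu$, Lemma 4.1(iii) gives $\operatorname{Re}\delta>0$. By continuity, $\operatorname{Re}\delta=0$ for some $\varepsilon\in[\nu,\varepsilon_1]$.

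(3) *In all remaining cases, $\beta s<1$ and $\beta s\le B\kappa^{1-e_\beta}$.* Use Example 1 with

$$p=\nu+i\varepsilon,\qquad\varepsilon=\tfrac12s\kappa^{e_\beta/2-1}.$$

Then $|p|\le s$, $|\delta|\ge\varepsilon(1-\beta\nu)\ge\varepsilon/2$ and $0\le\operatorname{Re}\delta\le\nu+\beta\varepsilon^2$. Hence

$$\frac{|\operatorname{Re}\delta|}{|\delta|}\le\frac{2\nu}\varepsilon+2\beta\varepsilon\le(4+B)\kappa^{-e_\beta/2}.$$

By (4.1) and (4.3), the theorem holds with $C_\beta=(4+B)^2$. ☐

We can now state the complexity precisely. For a step $h$ and a correction rule, let $Q$ be the supremum of $\limsup_k\|x^k-x^*\|^{2/k}$ over all problems in $\mathcal S(L,\kappa)$ and all starting points. The *complexity* is $1/(1-\inf Q)$, with the infimum taken over the permitted choices.

**Corollary 4.1.** *Let $\kappa\ge2$, and optimize over $h>0$.*

(i) *With $\rho_k\equiv1$, the complexity is $\Theta(\kappa/S(\beta,\kappa))$, with absolute constants.*

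(ii) *With the best correction rule, the complexity is $\Theta(\kappa^{e_\beta})$, with constants depending only on $\beta$.*

*Proof.* The upper bounds follow from Theorem 3.1, and the lower bound in (ii) follows from Theorem 4.2. For the lower bound in (i), Theorem 4.1 gives $Q\ge1$ when $s\ge CS$. When $s<CS$, Example 1 with $p=s/\kappa$ has $\delta\le s/\kappa$, so $Q\ge1-2CS/\kappa$. ☐

Without constraints, monotonicity and Lipschitz continuity suffice for convergence with any $\beta>1/2$ and small $h$, by the estimate in Remark 3.1. With constraints this fails for every intermediate weight, however small the step.

**Corollary 4.2.** *Let $0<\beta<1$ and $h,L>0$. There is a bilinear game with $n=4$, one linear equality constraint per player, an $L$-Lipschitz operator and a unique solution, with the following property. From some starting point, $\|x^k\|\to\infty$ whenever $\rho_k\ge0$ and $\sum_k\rho_k=\infty$.*

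*Proof.* In Example 2 take $\nu=0$, $t=\min\{t_0\beta^2,s/3\}$ and $\varepsilon=\varepsilon_1$ from (4.4). Lemma 4.1(i) gives $\operatorname{Re}\delta\le-2\varepsilon_1^2$. So $|1-\rho_k\delta|\ge1+2\rho_k\varepsilon_1^2$, and (4.1) proves the claim. ☐

## 5. Conclusion

For constant prediction steps, we have determined the worst-case effect of the offset weight.

(i) Every fixed weight in $(0,1)$, with a suitable correction step, reduces the complexity from $\kappa^2$ to $\kappa^{6/5}$. No correction rule reduces it further, and the only fixed weight that attains $\kappa$ is $\beta=1$.

(ii) With unit correction steps, the trapezoidal weight $1/2$ is a transition point with its own exponent $4/3$. Formula (1.3) describes the stable steps uniformly across both transitions.

(iii) The enlarged steps remain valid without resampling when $\sum_k1/N_k<\infty$.

These are worst-case results with $h$ optimized, so they do not conflict with the experiments in [8], which compare all weights under the same cap $h\le3.9\sigma$. Our lower bounds do not cover varying prediction steps. It remains open whether a schedule $\{h_k\}$ can improve the exponent $6/5$ on general convex sets.

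## References

[1] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, (2017).

[2] R. I. Boţ, P. Mertikopoulos, M. Staudigl, and P. T. Vuong, *Forward-backward-forward methods with variance reduction for stochastic variational inequalities*, arXiv:1902.03355, (2019).

[3] O. Bousquet and A. Elisseeff, *Stability and generalization*, J. Mach. Learn. Res. 2 (2002), 499–526.

[4] L. M. Briceño-Arias and D. Davis, *Forward-backward-half forward algorithm for solving monotone inclusions*, SIAM J. Optim. 28(4) (2018), 2839–2871.

[5] M. Fukushima, *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems*, Math. Program. 53 (1992), 99–110.

[6] B. He, X. Yuan, and J. Zhang, *Comparison of two kinds of prediction-correction methods for monotone variational inequalities*, Comput. Optim. Appl. 27(3) (2004), 247–267.

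[7] A. Iusem, A. Jofré, R. Oliveira, and P. Thompson, *Extragradient method with variance reduction for stochastic variational inequalities*, SIAM J. Optim. 27(2) (2017), 686–724.

[8] T. Li, X. Cai, and D. Han, *A resampling-free stochastic projection contraction algorithm for solving stochastic variational inequalities*, Numer. Math. Theor. Meth. Appl., (2026), doi:10.4208/nmtma.OA-2025-0068.

[9] T. Li, D. Han, T. Wang, and X. Cai, *Research on the descent direction of prediction correction algorithms for pseudo-convex/convex optimization problems*, arXiv:2512.04575, (2025).

[10] H. Robbins and D. Siegmund, *A convergence theorem for non negative almost supermartingales and some applications*, in: Optimizing Methods in Statistics, Academic Press, (1971), 233–257.

[11] Y. Shehu, *The sharp step-size constant for one-call reflection splittings on monotone inclusions*, arXiv:2609.18373, (2026).

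[12] S. Soe, M. K. Tam, and V. Vetrivel, *GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes*, arXiv:2610.34975, (2026).

[13] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim. 38(2) (2000), 431–446.

[14] T. Yoon and N. Loizou, *On same-sample and independent-sample stochastic extragradient for monotone variational inequalities*, arXiv:2608.06182, (2026).
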